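# The Exact Cost of Unknown Feature Variances in the Conditional Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Summary.** A gene expression study measures many features on a few samples, and each feature has its own noise variance. The right singular vectors of the data estimate the latent factors consistently as the number of features grows, but they can be arbitrarily less precise than those of an optimally weighted decomposition. The optimal weights depend on the variances, none of which can be estimated consistently. We determine exactly what this costs. Let $k$ be the number of samples minus the number of factors. Suppose that the errors are normal and that the coefficients are nonrandom, with second moments that do not vary with the noise level. The smallest worst-case inflation of asymptotic variance, over all estimators, is $k(k-2)/\{(k-4)(k-6)\}$ for $k\ge7$, and it is infinite for $k\le6$. One explicit reweighting step attains the bound. We also find the exact cost when the coefficients scale with the noise, and its order of growth when it is unbounded. For normal random coefficients the corresponding information threshold is four instead of seven.

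**Key words:** Batch effects; Heteroscedasticity; Incidental parameters; Minimax efficiency; Singular value decomposition; Surrogate variables.

## 1. Introduction

Batch effects and other unmeasured influences on genomic data are commonly described by the conditional factor model

$$\boldsymbol X=\boldsymbol\Gamma\boldsymbol G+\boldsymbol U. \tag{1}$$

The $m$ rows of $\boldsymbol X$ are features and its $n$ columns are samples. The $r\times n$ factor matrix $\boldsymbol G$ and the coefficients $\boldsymbol\Gamma$ are nonrandom. The errors are independent, with variance $v_i$ in row $i$. Leek (2011) showed that the singular value decomposition (SVD) recovers the row space of $\boldsymbol G$ when $n$ is fixed and $m\to\infty$. Chen and Storey (2015) extended this to several exponential families.

Leek's argument needs only the average of the $v_i$. Precision, however, depends on the individual variances, because quiet features deserve more weight than noisy ones. Each variance is seen through just $k=n-r$ residual degrees of freedom. We ask how much of the precision available with known variances can be guaranteed without them.

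Earlier work on weighting largely concerns variances that are known or can be learned. Hong et al. (2023) found the optimal weights when both dimensions diverge, and showed that they are not the inverse variances. Behne and Reeves (2022) studied the information limits in that regime. Duchi et al. (2022) used weights based on given noise levels. Bai and Li (2012) estimated variances from a growing number of samples, and Hong et al. (2021) fitted variances shared within groups.

The closest result for fixed degrees of freedom concerns the common mean of many normal samples of size $k$. Estimated weights inflate its variance by $k/(k-2)$ (Bartlett, 1936; Neyman and Scott, 1948). Bickel and Klaassen (1986) and van der Vaart (1988) developed efficiency theory for such problems at a given distribution of the incidental parameters. Our question requires finding the worst distribution.

We solve this problem for model (1). The classical constant $k/(k-2)$ is the answer when the coefficients are proportional in size to the noise. If they grow more slowly than the noise, the cost is larger, and as many as seven residual degrees of freedom are needed to make it finite. The main step is a lower bound, based on a configuration of sparse coefficients for which a feature's fitted values are of no help in choosing its weight.

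## 2. Asymptotic Weighted Singular Value Decomposition

### 2.1 *Assumptions*

Write the $i$th rows of $\boldsymbol X$ and $\boldsymbol\Gamma$ as column vectors $x_i$ and $\gamma_i$. Fix $n>r\ge1$ and $s\in[0,1]$. We assume the following.

1. The errors $u_{ij}$ are independent $N(0,v_i)$, and the $v_i$ lie in some unknown compact subinterval of $(0,\infty)$.
2. The empirical distribution of $(\gamma_i,v_i)$, $i\le m$, converges weakly to a law $\pi$. Each empirical moment of $|\gamma_i|$ is bounded in $m$.
3. The rows $e_1,\dots,e_r$ of $\boldsymbol G$ are orthonormal, and
$$E_\pi(\gamma\gamma^T\mid v)=v^s\operatorname{diag}(\ell_1,\dots,\ell_r),\qquad \ell_1>\dots>\ell_r>0.$$

Orthonormality and diagonality only fix a basis. The $e_a$ are the eigenvectors of $\lim m^{-1}\boldsymbol G^T\boldsymbol\Gamma^T\boldsymbol\Gamma\boldsymbol G$, with eigenvalues $\lambda_a=\ell_aE_\pi(v^s)$.

The exponent $s$ describes how effects scale with noise. Our main case is $s=0$, where Leek's second moment condition holds at every noise level with the same limit. The model of Hong et al. (2023) has this scaling. At $s=1$, effects are comparable after each feature is standardized, as in the priors of Smyth (2004) and Johnson, Li, and Rabinovic (2007). No shape is imposed on the distribution of the coefficients.

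Let $L$ be the row space of $\boldsymbol G$ and $P$ the orthogonal projection onto it. Throughout,

$$k=n-r,\qquad \kappa=k/2+1,\qquad \beta=2-s,\qquad T\sim\chi^2_{k+2}.$$

### 2.2 *The Cost of Unknown Variances*

For a sequence of $r$-dimensional estimates $\hat L$, define the asymptotic risk for factor $a$ by

$$\mathcal R_a=\lim_{M\to\infty}\limsup_{m\to\infty}E\min\{M,\ m\operatorname{dist}^2(e_a,\hat L)/k\}.$$

An oracle who knows the variances can choose a positive continuous weight $W$ and use the $a$th eigenvector of $m^{-1}\sum_iW(v_i)x_ix_i^T$. By first-order perturbation, its component orthogonal to $L$ is

$$\frac{m^{-1}\sum_iW(v_i)(e_a^Tx_i)(I-P)x_i}{\ell_aE_\pi\{v^sW(v)\}}+o_P(m^{-1/2}).$$

Put

$$w_a(v)=\frac1{v^\beta+\ell_av},\qquad J_a=\ell_a^2E_\pi\{v^sw_a(v)\}.$$

The resulting risk is $E_\pi(v^sW^2/w_a)/\{\ell_aE_\pi(v^sW)\}^2$. By Cauchy–Schwarz its minimum is $1/J_a$, attained at $W=w_a$. For $s=0$ these are the weights of Hong et al. (2023). With normal coefficients and observed variances, $J_a$ is also the Fisher information for tilting $e_a$ out of $L$.

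Define the *cost of unknown variances* as

$$\mathcal C=\inf_{\hat L}\ \sup\ \max_{a\le r}J_a\mathcal R_a .$$

The infimum is over all estimators. The supremum is over all $\boldsymbol G$ and all sequences $(\gamma_i,v_i)$ satisfying assumptions 1–3 with the given $n,r,s$ and $\lambda_1,\dots,\lambda_r$. Thus $\mathcal C$ is the factor by which the number of features must grow to guarantee the oracle's precision.

**Theorem 1.** *For every $r$ and every $\lambda_1>\dots>\lambda_r>0$,*

$$\mathcal C=\begin{cases}\dfrac{\Gamma(\kappa)\,\Gamma(\kappa-2\beta)}{\Gamma(\kappa-\beta)^2},&k>6-4s,\\[2mm] \infty,&k\le6-4s.\end{cases}$$

*In particular, for $s=0$ the cost is finite if and only if $n\ge r+7$, and then*

$$\mathcal C=\frac{k(k-2)}{(k-4)(k-6)}.$$

All proofs are in the Appendix. The lower bound holds even for estimators that are told $\pi$. The loss therefore comes from not knowing which feature has which variance. At $s=1$ the formula reduces to $k/(k-2)$.

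### 2.3 *An Estimator That Attains the Bound*

Let $\hat e_1,\dots,\hat e_r$ be the leading eigenvectors of $Z=m^{-1}\boldsymbol X^T\boldsymbol X$, and let $\hat P$ project onto their span. Let $\hat\lambda_a$ be the $a$th eigenvalue of $Z$ minus the smallest. With $\epsilon_m=1/\log m$, set

$$\hat y_{ia}=\hat e_a^Tx_i,\quad \hat z_i=(I-\hat P)x_i,\quad \hat S_i=|\hat z_i|^2,\quad
\hat\ell_a=\frac{\hat\lambda_aE\{(\chi_k^2)^s\}}{m^{-1}\sum_i(\hat S_i+\epsilon_m)^s}.$$

Given a weight function $h(S;\ell)$, let $h_i$ and $h_i'$ be its value and its $S$-derivative at $(\hat S_i+\epsilon_m;\hat\ell_a)$. We estimate $L$ by the span of the one-step corrections

$$\tilde e_a=\hat e_a+\frac{\sum_ih_i\hat y_{ia}\hat z_i}{\sum_i\{\hat y_{ia}^2(h_i+2\hat S_ih_i'/k)-\hat S_ih_i/k\}}. \tag{2}$$

The choice $h\equiv1$ returns the ordinary SVD.

Call a positive smooth function $h$ on $(0,\infty)^2$ *regular* if two bounds hold locally uniformly in $\ell$. Each partial derivative is bounded by a polynomial in $S$ and $1/S$, and $h\le C(S^C+S^{-b})$ for some $C$ and some $0\le b<\kappa/2$.

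**Lemma 1.** *Under assumptions 1–3, if $h$ is regular then $\sqrt m(I-P)\tilde e_a$ converges in distribution to $N\{0,\mathcal R_a(I-P)\}$, where*

$$J_a\mathcal R_a=\frac{E_a(\rho^2)}{(E_a\rho)^2},\qquad \rho=\frac{h(vT;\ell_a)}{w_a(v)}. \tag{3}$$

*Under $E_a$, the law of $v$ is reweighted in proportion to $v^sw_a(v)$, and $T$ is independent of $v$.*

The finite value in Theorem 1 is attained by

$$h_*(S;\ell)=\frac1{S^\beta+c_*\ell S},\qquad c_*=\frac{E(T^{-\beta})}{E(T^{1-2\beta})}. \tag{4}$$

For $s=0$ we have $c_*=k-4$. The rule is then to use the oracle's weight, estimating $v_i$ by the residual sum of squares divided by $k-4$.

## 3. Experiments with Few Samples

When $\mathcal C=\infty$, the loss depends on how widely the variances range. Let $\mathcal C(v_0,R)$ be the cost when they are known to lie in $[v_0,Rv_0]$.

**Theorem 2.** *For $R\ge2$ and $v_0\ge2\lambda_1$,*

$$\mathcal C(v_0,R)\asymp\begin{cases}R^{(6-4s-k)/4},&k<6-4s,\\ \log R,&k=6-4s,\end{cases}$$

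*with constants depending only on $n$ and $s$. The upper bounds hold for every $v_0>0$ and are attained by estimators of the form (2).*

For comparison, when $s=0$ the ordinary SVD has

$$J_a\mathcal R_a=E_\pi\{v(v+\lambda_a)\}\,E_\pi[\{v(v+\lambda_a)\}^{-1}]. \tag{5}$$

This reaches order $R^2$ in the setting of Theorem 2, whatever the sample size.

The obstruction is that a quiet feature with a large coefficient resembles a noisy feature whose residual happens to be small. A sparse factor can place its effect on features that are hidden in this way. Normal coefficients cannot be arranged like this, and the threshold changes accordingly.

To state the difference, draw $(\gamma,v)$ from $\pi$ and observe only $x$. Let $I_a(\pi)$ be the Fisher information for rotating $e_a$ toward a unit vector of $L^\perp$.

**Theorem 3.** *Let $s=0$ and suppose that, under $\pi$, $\gamma$ is centered normal and independent of $v$. If $k\ge4$, then for every $a$,*

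$$I_a(\pi)\ge\frac{(k-1)(k-3)}{(k+1)(k+3)}\,J_a .$$

*For $r=1$ this constant is the infimum of $I_1/J_1$ over compactly supported variance distributions. For $r=1$ and $k\le3$ the infimum is zero.*

Normal coefficients are thus least favorable when the variances are known, but not when they are unknown.

## 4. Practical Use of the Reweighted Decomposition

The number of factors need not be given. Following the thresholding idea of Leek (2011), count the eigenvalues of $Z$ that exceed the smallest by more than $m^{-1/3}$. Since $Z-EZ=O_P(m^{-1/2})$, this count equals $r$ with probability tending to one, and the risks are unchanged.

A known design of rank $d$, orthogonal to $\boldsymbol G$, can be removed by expressing each row in an orthonormal basis of its complement. The results then hold with $k=n-d-r$.

If the variances are nearly equal, reweighting can lose precision. This can be avoided by using $t\tilde e_a+(1-t)\hat e_a$. By expansion (7) below, its asymptotic variance is a strictly convex quadratic in $t$, which the empirical second moments of the summands estimate consistently. Minimizing that estimate gives a procedure that attains Theorem 1 and is asymptotically never worse than the ordinary SVD.

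## 5. Example: Sample Sizes in Genomics

Table 1 evaluates the formulas at several dimensions used in the simulations of Leek (2011).

**Table 1.** *Exact costs from Theorem 1, and the upper bound on $J_a/I_a$ from Theorem 3.*

| $(n,r)$ | $k$ | Cost, $s=0$ | Cost, $s=1$ | Normal coefficients, $s=0$ |
|---|---|---|---|---|
| (10, 5) | 5 | $\infty$ | 1.67 | 6.00 |
| (10, 3) | 7 | 11.67 | 1.40 | 3.33 |
| (20, 10) | 10 | 3.33 | 1.25 | 2.27 |
| (20, 3) | 17 | 1.78 | 1.13 | 1.61 |
| (100, 3) | 97 | 1.09 | 1.02 | 1.09 |

Suppose that $s=0$, $\lambda_a=1$, and the variances equal 1 and 10 in equal proportions. By (5), the ordinary SVD has 14.3 times the oracle's variance. With 20 samples and three factors, estimator (2) with weight (4) has at most $255/143\approx1.78$ times that variance.

The nitric oxide study analyzed by Leek (2011) has 12 arrays, four design parameters and three estimated factors, so $k=5$. For $s=0$ the cost at these dimensions grows as $R^{1/4}$. Two more arrays would make it bounded.

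## 6. Discussion

One residual degree of freedom is enough for the conditional SVD to be consistent. Staying within a constant factor of the optimally weighted decomposition takes between three and seven, depending on how effects scale with noise. Above the threshold, weights based on the residual sum of squares alone are minimax.

The upper bounds use normal errors and a specified $s$. They are limits along fixed sequences of parameters, not finite-sample guarantees. The lower bounds remain valid for any larger class of errors. It would be useful to know the corresponding cost for detecting a weak additional factor.

## Appendix: Proofs

### A.1 *Proof of Lemma 1*

Write $\tilde O$ for $O_P$ up to powers of $\log m$, and put $\mu_i=\boldsymbol G^T\gamma_i$. We have

$$EZ=m^{-1}\sum_i(\mu_i\mu_i^T+v_iI),\qquad Z-EZ=O_P(m^{-1/2}).$$

Hence $\hat P-P=O_P(m^{-1/2})$ and, after a choice of signs, $\hat e_a\to e_a$ in probability. Also $\hat\ell_a=\ell_{am}+\tilde O(m^{-1/2})$ for constants $\ell_{am}\to\ell_a$. With $\Xi=(I-P)\hat PP$,

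$$\hat P-P=\Xi+\Xi^T+O_P(m^{-1}),\qquad (I-P)\hat e_a=\Xi e_a+o_P(m^{-1/2}).$$

The numerator in (2), divided by $m$, is $F(\hat P,\hat\ell_a)\hat e_a$, where

$$F(P',\ell)=m^{-1}\sum_ih\{|(I-P')x_i|^2+\epsilon_m;\ell\}(I-P')x_ix_i^TP'.$$

Expand $F$ about $(P,\ell_{am})$. The first two derivatives of each summand are bounded by a power of $\log m$ times a polynomial in $|x_i|$. The remainder is therefore $\tilde O(m^{-1})$. By Chebyshev's inequality, the first derivatives differ from their expectations by $\tilde O(m^{-1/2})$.

For one feature, let $y=Px$, $z=(I-P)x$ and $S=|z|^2$. Then $y$ and $z$ are independent and $S\sim v\chi_k^2$. Abbreviate $h=h(S+\epsilon_m;\ell_{am})$. Integration by parts gives

$$E(h+2Sh'/k)=\frac{E(Sh)}{kv}=Eh(vT+\epsilon_m;\ell_{am})=:\bar h_m(v). \tag{6}$$

The $\ell$-derivative of the summand is odd in $z$, so it has mean zero. For a fixed matrix $\Xi=(I-P)\Xi P$, its derivative in the direction $\Xi+\Xi^T$ is

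$$-2h'(z^T\Xi y)zy^T-h(\Xi y+\Xi^Tz)y^T+hz(\Xi y+\Xi^Tz)^T.$$

By (6), this has expectation

$$-\bar h_m(v)\,\Xi(\mu\mu^T+vP)+v\bar h_m(v)\,\Xi=-\bar h_m(v)\,\Xi\mu\mu^T.$$

Regularity and dominated convergence show that the first two moments of $h(vT+\epsilon_m;\ell_{am})$ converge, uniformly on the interval of variances. Assumptions 2 and 3 then give

$$m^{-1}\sum_i\bar h_m(v_i)\mu_i\mu_i^Te_a\to d_ae_a,\qquad d_a=\ell_aE\{v^sh(vT;\ell_a)\}>0.$$

It follows that $F(\hat P,\hat\ell_a)\hat e_a=F(P,\ell_{am})e_a-d_a\Xi e_a+o_P(m^{-1/2})$.

The denominator in (2), divided by $m$, is the quadratic form at $\hat e_a$ of

$$m^{-1}\sum_i\{(h_i+2\hat S_ih_i'/k)\hat Px_ix_i^T\hat P-(\hat S_ih_i/k)\hat P\}.$$

By the same bounds and (6), this matrix is $m^{-1}\sum_i\bar h_m(v_i)\mu_i\mu_i^T+o_P(1)$. The quadratic form therefore tends to $d_a$. The terms in $\Xi$ cancel, leaving

$$(I-P)\tilde e_a=\frac1{md_a}\sum_ih(S_i+\epsilon_m;\ell_{am})(e_a^Tx_i)z_i+o_P(m^{-1/2}). \tag{7}$$

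The summands are independent and centered, with covariance matrices

$$v_i(v_i+\gamma_{ia}^2)\,Eh^2(v_iT+\epsilon_m;\ell_{am})\,(I-P).$$

Their average fourth moment is at most a power of $\log m$, so Lyapunov's theorem applies. Since $v(v+\ell_av^s)=v^s/w_a(v)$, the limiting variance is the one given by (3).

Finally, every $\tilde e_b$ converges to $e_b$ and has component $O_P(m^{-1/2})$ in $L^\perp$. The distance from $e_a$ to their span is thus $|(I-P)\tilde e_a|+o_P(m^{-1/2})$, so this variance is the risk. ∎

### A.2 *The Upper Bound in Theorem 1*

The condition $k>6-4s$ means $\kappa>2\beta$. The weight (4) is then regular with $b=1$, and

$$\rho=\{(1-t)T^\beta+tc_*T\}^{-1},\qquad t=\ell_av\,w_a(v)\in(0,1).$$

This expression is convex in $t$. Its tangent at $t=0$ and the definition of $c_*$ give

$$E(\rho\mid v)\ge E(T^{-\beta})+tE(T^{-\beta}-c_*T^{1-2\beta})=E(T^{-\beta}).$$

Convexity also gives $\rho^2\le(1-t)T^{-2\beta}+t(c_*T)^{-2}$.

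The function $\phi(x)=\log E(T^{-x})$ is convex. Since $1\le\beta\le2$, comparing its slopes on $[\beta,2\beta-1]$ and $[2,2\beta]$ yields

$$2\{\phi(2\beta-1)-\phi(\beta)\}\le\phi(2\beta)-\phi(2).$$

This says that $E\{(c_*T)^{-2}\}\le E(T^{-2\beta})$. Hence $E(\rho^2\mid v)\le E(T^{-2\beta})$, and (3) is at most $E(T^{-2\beta})/\{E(T^{-\beta})\}^2$. Substituting $E(T^{-x})=2^{-x}\Gamma(\kappa-x)/\Gamma(\kappa)$ gives the stated constant. ∎

### A.3 *Two Lemmas for Lower Bounds*

The first lemma uses the familiar device of drawing incidental parameters at random (Kiefer and Wolfowitz, 1956).

We need the following form of Le Cam's theorem on superefficiency (Le Cam, 1953; van der Vaart, 1997). Consider independent observations from a model on an open subset of $\mathbb R^k$ that is differentiable in quadratic mean, with continuous nonsingular information $\mathcal I_\theta$. For any estimators and any $M>0$, Lebesgue almost every $\theta$ satisfies

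$$\limsup_mE_\theta\min(M,m|\hat\theta-\theta|^2)\ge E\min\{M,|N(0,\mathcal I_\theta^{-1})|^2\}.$$

**Lemma 2.** *Let $\pi$ satisfy assumption 3, have all moments, and have variances in a compact subinterval of $(0,\infty)$. For any estimator, the supremum of $\max_aJ_a\mathcal R_a$ over $\boldsymbol G$ and over sequences in the support of $\pi$ satisfying assumption 2 is at least $J_r/I_r(\pi)$.*

*Proof.* We may suppose that all the risks are finite, so that $\hat L$ is consistent. Draw $(\gamma_i,v_i)$ independently from $\pi$. Almost every such sequence satisfies assumption 2.

Keep $e_1,\dots,e_{r-1}$ fixed and replace $e_r$ by

$$e_r(\theta)=(e_r+\theta)/(1+|\theta|^2)^{1/2},\qquad \theta\in L^\perp.$$

The rows are now a sample from a normal mixture that is differentiable in quadratic mean. By rotational symmetry, its information is $I_r(\pi)$ times the metric of the unit sphere, which is the identity at $\theta=0$. Moreover $I_r(\pi)>0$, because $E(xx^T)$ has nonzero derivative in $\theta$.

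Compress the projection onto $\hat L$ to $\{e_1,\dots,e_{r-1}\}^\perp$, and write its leading eigenvector as $\pm e_r(\hat\theta)$. By consistency, this is possible with probability tending to one and the second eigenvalue is $o_P(1)$. For any $\eta>0$ and all sufficiently small $\theta$,

$$\operatorname{dist}^2\{e_r(\theta),\hat L\}\ge\{1-o_P(1)\}\sin^2\angle\{e_r(\hat\theta),e_r(\theta)\}\ge\{1-\eta-o_P(1)\}|\hat\theta-\theta|^2.$$

Apply Le Cam's theorem at a small $\theta$ for which it holds for every rational $M$. The truncated loss is bounded, so the reverse Fatou lemma moves the upper limit inside the average over sequences. Letting $M\to\infty$ shows that the average of $\mathcal R_r$ over sequences is at least $(1-2\eta)/I_r(\pi)$. Since $\eta$ is arbitrary, the lemma follows. ∎

Let $p_u(A)$ and $q_v(S)$ be the densities of $u\chi^2_{r+2}$ and $v\chi^2_{k+2}$. Let $H$ be a finite measure on variances. Let $\Omega$ be a measure on $\{(u,v):u\ge v\}$ whose $v$-marginal is at most $H$. Write $|H|$ and $|\Omega|$ for their total masses, and define

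$$N(A,S)=\int v^\beta p_u(A)q_v(S)\,d\Omega,\qquad D(A,S)=\int v^{2\beta}p_v(A)q_v(S)\,dH,$$

$$\Phi(H,\Omega)=\frac1{|H|}\left\{\left(\iint\frac{N^2}{D}\,dA\,dS\right)^{1/2}+(|H|-|\Omega|)^{1/2}\right\}^2 .$$

The value of $\Phi$ is unchanged if both measures are multiplied by a constant, or if $u$ and $v$ are dilated by a common factor.

**Lemma 3.** *Suppose that $H$ has compact support in $[v_0,\infty)$ and $\Omega$ has compact support in $\{u\ge(1+\eta)v\}$, where $0<\eta\le1$. Suppose also that $\varepsilon=\lambda_1/(\eta v_0)\le1/2$. Then there is a law $\pi$ as in Lemma 2, with the prescribed $\lambda_a$ and with variances in the support of $H$, such that*

$$I_r(\pi)/J_r\le(1+2\varepsilon)^{r/2+2}\,\Phi(H,\Omega).$$

*Proof.* Normalize the measures so that $dQ=v^{2-2s}dH$ is a probability measure. It will be the law of $v$. Put $\ell_a=\lambda_a/\int v^sdQ$, so that $\ell_1v^{s-1}\le\lambda_1/v_0=\eta\varepsilon$. Write the $v$-marginal of $\Omega$ as $\vartheta(v)\,dH$, with $0\le\vartheta\le1$.

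The law $\pi$ has two parts. In the first, $(u,v)$ has measure $\ell_rv^\beta(u-v)^{-1}d\Omega$ and $\gamma\sim N\{0,(u-v)I\}$. Given $v$, this part has probability $\varpi(v)\le\varepsilon$ and contributes $\vartheta(v)\ell_rv^sI$ to the second moment. In the second part, which has the remaining conditional probability,

$$\gamma\sim N\left[0,\ \frac{v^s\{\operatorname{diag}(\ell_1,\dots,\ell_r)-\vartheta(v)\ell_rI\}}{1-\varpi(v)}\right].$$

Assumption 3 holds by construction.

Use coordinates $y\in\mathbb R^r$ on $L$ and $z\in\mathbb R^k$ on $L^\perp$. Let $\varphi_v$ denote a centered spherical normal density with coordinate variance $v$. If $\gamma\sim N\{0,\operatorname{diag}(t_1,\dots,t_r)\}$ and $v$ is fixed, the score and information for the rotation are

$$\frac{t_r\,y_rz_1}{v(v+t_r)}\qquad\text{and}\qquad\frac{t_r^2}{v(v+t_r)}. \tag{8}$$

Write the density of $x$ as $f=f_1+f_2$ according to the two parts, and use dots for derivatives in the rotation angle. In the second part every $t_a\le2\varepsilon v$, so

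$$f\ge f_2\ge(1+2\varepsilon)^{-r/2-1}f_0,\qquad f_0=\int\varphi_v(y)\varphi_v(z)\,dQ.$$

By (8),

$$\dot f_1=\ell_r\,y_rz_1\int\frac{v^\beta}{uv}\varphi_u(y)\varphi_v(z)\,d\Omega.$$

The map $(y,z)\mapsto(A,S)=(|y|^2,|z|^2)$ sends the measure $y_r^2z_1^2\varphi_u(y)\varphi_v(z)\,dy\,dz$ to $uv\,p_u(A)q_v(S)\,dA\,dS$. Therefore

$$\int\dot f_1^2/f_0=\ell_r^2\iint N^2/D.$$

For the second part, Cauchy–Schwarz and (8) give

$$\int\dot f_2^2/f_2\le\ell_r^2\int\frac{(1-\vartheta)^2}{1-\varpi}\,dH\le(1+2\varepsilon)\ell_r^2(|H|-|\Omega|).$$

Apply Minkowski's inequality to $I_r=\int(\dot f_1+\dot f_2)^2/f$, and divide by $J_r\ge\ell_r^2|H|/(1+\varepsilon)$. ∎

### A.4 *The Lower Bound in Theorem 1*

Choose $\alpha>0$ such that $\nu=\kappa+\alpha-2\beta>0$. Under $H$, let $1/(2v)$ have the gamma distribution with shape $\alpha$ and unit scale. Under $\Omega$, let $v\sim H$ and, independently,

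$$t=v/u\sim\operatorname{Beta}(\nu,\beta).$$

Put $\kappa'=r/2+1$ and $c=A^{\kappa'-1}S^{\kappa-1}/\{\Gamma(\kappa')\Gamma(\kappa)\Gamma(\alpha)\}$. Integrating over $v$ gives

$$D=c\,4^{-\beta}\,\Gamma(\kappa'+\nu)(A+S+1)^{-\kappa'-\nu},$$

$$N=c\,2^{-\beta}\,\frac{\Gamma(\kappa'+\nu+\beta)}{\mathrm B(\nu,\beta)}\int_0^1\frac{t^{\kappa'+\nu-1}(1-t)^{\beta-1}}{(tA+S+1)^{\kappa'+\nu+\beta}}\,dt.$$

By Euler's beta integral, the last integral equals

$$\mathrm B(\kappa'+\nu,\beta)\,(A+S+1)^{-\kappa'-\nu}(S+1)^{-\beta}.$$

The fitted sum of squares $A$ therefore cancels from the ratio:

$$\frac ND=2^\beta\,\frac{\Gamma(\nu+\beta)}{\Gamma(\nu)}\,(S+1)^{-\beta}.$$

Also,

$$\int N\,dA=\int v^\beta q_v(S)\,dH=\frac{2^{-\beta}\Gamma(\nu+\beta)}{\Gamma(\kappa)\Gamma(\alpha)}\,S^{\kappa-1}(S+1)^{-\nu-\beta}.$$

Multiply these two expressions and integrate over $S$, using $\nu+2\beta=\kappa+\alpha$. The result is

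$$\iint\frac{N^2}D=\frac{\Gamma(\nu+\beta)^2}{\Gamma(\nu)\Gamma(\nu+2\beta)}. \tag{9}$$

To obtain compact supports, let $\Omega_M$ be the restriction of $\Omega$ to $\{v\ge1/M,\ (1+1/M)v\le u\le M\}$. Let $H_{M'}$ be the restriction of $H$ to $[1/M',M']$, where $M'\ge2M$. Denote the corresponding functions by $N_M$ and $D_{M'}$.

On the support of $\Omega_M$ we have $p_uq_v\le C_M\,p_{v'}q_{v'}$ for all $v'\in[M,2M]$. Thus $N_M/D_{2M}$ is bounded and $N_M^2/D_{2M}$ is integrable. Dominated convergence gives

$$\lim_{M'\to\infty}\iint N_M^2/D_{M'}=\iint N_M^2/D\le\iint N^2/D.$$

Since $|\Omega_M|\to1$, there are compactly supported pairs whose $\Phi$ is at most (9) plus an arbitrarily small amount. Dilating such a pair leaves $\Phi$ unchanged and makes $\varepsilon$ in Lemma 3 arbitrarily small.

Lemmas 2 and 3 now give

$$\mathcal C\ge\frac{\Gamma(\nu)\Gamma(\nu+2\beta)}{\Gamma(\nu+\beta)^2}\qquad\text{for every }\nu>\max(0,\kappa-2\beta).$$

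If $\kappa>2\beta$, let $\nu\downarrow\kappa-2\beta$ to match the upper bound. Otherwise let $\nu\downarrow0$, and the right side diverges. ∎

### A.5 *Proof of Theorem 2*

Rescale the data so that $v_0=1$, and put $\delta=2\beta-\kappa=(6-4s-k)/2\ge0$. Here $c$ and $C$ are positive constants depending only on $n$ and $s$.

*Upper bounds.* We have $(E_a\rho)^2/E_a(\rho^2)\ge E_a(2\rho-\rho^2)$. By Lemma 1, it suffices to bound $E(2\rho-\rho^2\mid v)$ from below for $v\in[1,R]$.

Take $h(S;\ell_a)=w_a(S+1)g(S+1)$, and put $Y=T+1/v$. Then

$$\rho=g(vY)\,w_a(vY)/w_a(v).$$

The ratio $w_a(vY)/w_a(v)$ is at most $1+Y^{-\beta}$, and it is at least $c$ when $1\le T\le2$. Both choices of $g$ below make $h$ regular with $b=0$.

Suppose $\delta>0$. The density of $T$ is at most $Ct^{\kappa-1}$, so $E(Y^{-2\beta})\le Cv^\delta$. Also $E(Y^{2\delta}+Y^{2\delta-2\beta})\le C$, because $2\beta-2\delta<\kappa$. With $g(x)=\eta\{R^{-\delta/2}+(x/R)^\delta\}$, it follows that

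$$E(\rho\mid v)\ge c\eta\{R^{-\delta/2}+(v/R)^\delta\},\qquad E(\rho^2\mid v)\le C\eta^2(v/R)^\delta.$$

A small constant $\eta$ gives $E(2\rho-\rho^2\mid v)\ge cR^{-\delta/2}$.

If $\delta=0$, then $E(Y^{-2\beta})\le C\log R$. Taking $g=\eta/\log R$ with $\eta$ small gives $E(2\rho-\rho^2\mid v)\ge c/\log R$.

*Lower bounds.* Apply Lemmas 2 and 3 with $\eta=1$. It suffices to bound $\Phi$ from above. We use

$$q_v\le(u/v)^\kappa q_u\qquad(v\le u). \tag{10}$$

For $\delta>0$, give $H$ mass 1 at $v=1$ and mass $R^{-\delta/2}$ at $v=R$. Give $\Omega$ mass 1 at $(u,v)=(R,1)$. Then $N=p_Rq_1$ and $D\ge R^{2\beta-\delta/2}p_Rq_R$. By (10), $\iint N^2/D\le R^{-\delta/2}$, so $\Phi\le4R^{-\delta/2}$.

For $\delta=0$, let $K=\lfloor\log_2R\rfloor$. Give $H$ mass $\omega_j=K+1-j$ at $2^j$, for $0\le j\le K$, and put

$$\Sigma_j=\sum_{l>j}\omega_l=\omega_j(\omega_j-1)/2.$$

Give $\Omega$ mass $\Omega_{jl}=\omega_j\omega_l/\Sigma_j$ at $(2^l,2^j)$, for $j<l$. Then $|H|\ge K^2/2$ and $|H|-|\Omega|=1$.

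Group the terms of $N$ and $D$ by $l$, and apply Cauchy–Schwarz. Using (10) with $\kappa=2\beta$,

$$\iint\frac{N^2}D\le\sum_l\frac1{\omega_l}\sum_{j,j'<l}\Omega_{jl}\Omega_{j'l}\,2^{-\beta|j-j'|}\le3\sum_l\sum_{j<l}\frac{\Omega_{jl}^2}{\omega_l}=3\sum_{j<K}\frac{\omega_j^2}{\Sigma_j}\le12K.$$

Hence $\Phi\le C/K$. ∎

### A.6 *Proof of Theorem 3*

Write $\lambda=\lambda_a$ and $w=w_a$. Apply Cauchy–Schwarz to the score and a statistic $y_az_1h(y_a^2,|z|^2)$. By (8),

$$I_a\ge\frac{\lambda^2\{Eh(A,S)\}^2}{E\{h(A,S)^2/w(v)\}}, \tag{11}$$

where, given $v$, the variables $A\sim(v+\lambda)\chi_3^2$ and $S\sim v\chi^2_{k+2}$ are independent.

Let $\xi\sim N(0,I_k)$ be independent of these, let $e$ be a fixed unit vector in $\mathbb R^k$, and choose

$$h(A,S)=\frac1S\,E_\xi\left\{\frac{S'}{(A+S')^2}\right\},\qquad S'=|\sqrt S\,e+\sqrt\lambda\,\xi|^2.$$

To compute moments given $v$, rescale so that $v+\lambda=1$.

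Weighting the law of $S$ by $1/S$ gives $1/(kv)$ times the law of $v\chi_k^2$. Under that law, $S'\sim\chi_k^2$. Thus

$$E(h\mid v)=\frac1{kv}E\frac{\chi_k^2}{(A+\chi_k^2)^2}=\frac{w(v)}{(k+1)(k+3)}.$$

Weighting by $1/S^2$ gives $1/\{k(k-2)v^2\}$ times the law of $v\chi^2_{k-2}$. Under that law, $S'$ is distributed as an independent sum $\chi^2_{k-2}+\lambda\chi_2^2$. The function

$$\psi(t)=E\frac{t^2}{(A+t)^4}=(2\pi t)^{-1/2}\int_0^\infty\frac{x^{1/2}e^{-tx/2}}{(1+x)^4}\,dx$$

is decreasing. Together with Jensen's inequality, this gives

$$E(h^2\mid v)\le\frac{E\psi(\chi^2_{k-2})}{k(k-2)v^2}=\frac{w(v)^2}{(k-3)(k-1)(k+1)(k+3)}.$$

Substituting both moments into (11) proves the inequality.

For sharpness, let $r=1$, and let $v$ have law proportional to $v^2dH$ with $H$ compactly supported. The change of variables in Lemma 3 gives

$$\frac{I_1}{J_1}=\frac{\iint N_\lambda^2/D_\lambda}{\int v(v+\lambda)^{-1}dH},$$

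where

$$N_\lambda=\int v^2p_{v+\lambda}q_v\,dH,\qquad D_\lambda=\int v^3(v+\lambda)p_{v+\lambda}q_v\,dH.$$

Dilating the variances is equivalent to letting $\lambda\to0$. Take this limit, and then let $H$ increase to the law used in A.4, now with $\alpha>0$ and $\nu'=(k-3)/2+\alpha>0$. Both limits pass under the integral, because $N_\lambda^2/D_\lambda\le\int p_{v+\lambda}q_v\,dH$.

With $c$ as in A.4, the limiting functions are

$$N_0=\frac{c\,\Gamma(\nu'+2)}{4(A+S+1)^{\nu'+2}},\qquad D_0=\frac{c\,\Gamma(\nu')}{16(A+S+1)^{\nu'}}.$$

Dirichlet's integral then gives

$$\iint N_0^2/D_0=\frac{\nu'(\nu'+1)}{(\nu'+2)(\nu'+3)}.$$

Letting $\nu'\downarrow\max\{0,(k-3)/2\}$ completes the proof. ∎

## References

Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Annals of Statistics* **40**, 436–465.

Bartlett, M. S. (1936). The information available in small samples. *Proceedings of the Cambridge Philosophical Society* **32**, 560–566.

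Behne, J. K. and Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *Proceedings of AISTATS*. arXiv:2106.11950.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics* **7**, 55–69.

Chen, X. and Storey, J. D. (2015). Consistent estimation of low-dimensional latent structure in high-dimensional data. arXiv:1510.03497.

Duchi, J., Feldman, V., Hu, L., and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.

Hong, D., Gilman, K., Balzano, L., and Fessler, J. A. (2021). HePPCAT: Probabilistic PCA for data with heteroscedastic noise. *IEEE Transactions on Signal Processing* **69**, 4819–4834.

Hong, D., Yang, F., Fessler, J. A., and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM Journal on Mathematics of Data Science* **5**, 222–250.

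Johnson, W. E., Li, C., and Rabinovic, A. (2007). Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics* **8**, 118–127.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* **27**, 887–906.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* **1**, 277–330.

Leek, J. T. (2011). Asymptotic conditional singular value decomposition for high-dimensional genomic data. *Biometrics* **67**, 344–352.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Statistical Applications in Genetics and Molecular Biology* **3**, Article 3.

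van der Vaart, A. W. (1988). Estimating a real parameter in a class of semiparametric models. *Annals of Statistics* **16**, 1450–1474.

van der Vaart, A. W. (1997). Superefficiency. In *Festschrift for Lucien Le Cam*, D. Pollard, E. Torgersen, and G. L. Yang (eds), 397–410. New York: Springer.
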